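# The Jackknife Without Benign Overfitting: Worst-Case Coverage for the OLS Interpolator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum $\ell_2$-norm ordinary least squares (OLS) interpolator has no in-sample residuals, so it is natural to build its standard errors from leave-out fits. The resulting variance estimators are conservative on average, but this says little about coverage when every leverage equals one. We ask how far the usual jackknife (HC3) interval can undercover, in the worst case over all designs. For independent errors or clusters, possibly heteroskedastic and skewed, we bound the undercoverage for a contrast of the identified parameter by $C\gamma$. Here $\gamma^2$ is the fourth-moment Lyapunov ratio of the estimator, and $C$ depends only on the nominal level. No condition is placed on dimension, rank, leverage, spectrum or signal. For normal errors we find the worst case to first order: with $n$ equally weighted observations, a one-sided critical value must be raised by $(1+o(1))n^{-1/2}$, and a two-sided one needs no correction of this order. Benign overfitting determines the length of the interval, but it is not needed for validity.

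**Keywords:** Berry–Esseen bound; jackknife; leave-one-out; Littlewood–Offord inequality.

## 1 Introduction

### 1.1 Standard errors under interpolation

Research on benign overfitting has identified designs under which a model can fit noisy data exactly and still predict well (Bartlett et al., 2020). Shen, Song, Ding and Sekhon (2023) turned from prediction to inference. For the OLS interpolator $\hat\beta=X^\dagger y$, they derived leave-$k$-out formulas, a closed form for the jackknife variance estimator, and an estimator of the noise variance that is conservative in expectation. Yang and Shen (2024) extended the last of these to partial regularization. In the simulations of Shen et al., intervals based on the noise variance estimator perform well under spiked covariates and undercover under isotropic ones. This suggests that inference may need the same structure as prediction. They do not study the coverage of the jackknife interval.

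Existing theory does not determine that coverage. The upward bias of the jackknife is a classical theme (Efron and Stein, 1981), and El Karoui and Purdom (2018) quantified it for Gaussian designs with $p<n$. Cattaneo, Jansson and Newey (2018) proved that HC3 intervals are asymptotically conservative under assumptions that include $\limsup p/n<1$. The leave-out methods of Kline, Saggio and Sølvsten (2020) require leverages bounded away from one. Hansen (2025) allows arbitrary leverage and shows that the jackknife is never biased downward. Under normal errors he also bounds its coverage by the Cauchy distribution, which guarantees 70% for a nominal 95% interval.

The difficulty is that the jackknife variance need not concentrate. Near the interpolation threshold, all leave-one-out residuals can be essentially multiples of one random variable. This leads to our question:

> *How far can the jackknife interval undercover if the design and the signal are chosen adversarially?*

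### 1.2 Contributions

Our results apply in both the classical regime ($n>p$) and the high-dimensional regime ($n\le p$). Table 1 summarizes them.

*Variance estimation.* Section 3 shows that the vector of leave-out fitting errors is nearly orthogonal to the noise, however unstable the fits are (Theorem 3.1). Under the Lindeberg condition alone, the jackknife variance is therefore asymptotically equivalent to the true variance plus a leave-out prediction error.

*Coverage.* Section 4 answers the question above.

(a) *General errors.* Theorem 4.1 bounds the finite-sample undercoverage by $C\gamma$. With equal weights and bounded kurtosis this is the Berry–Esseen rate $n^{-1/2}$. The errors may be asymmetric and arbitrarily dependent within clusters.

(b) *Normal errors.* Theorem 4.3 shows that the order $\gamma$ is attained for every weight vector with small $\gamma$, and identifies the sharp constant.

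| Result | Closest earlier result | Implication |
|---|---|---|
| Theorem 3.1 | No downward bias | Underestimation of the variance is improbable |
| Theorem 4.1 | HC3 asymptotics for $\limsup p/n<1$ | Undercoverage $O(\gamma)$ for every design |
| Theorem 4.3 | Cauchy bound under normality | First-order worst-case critical value |

*Table 1: Main results.*

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $M^\dagger$ for the pseudoinverse and $\mathbf 1$ for the all-ones vector. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We set $x/\|x\|=0$ when $x=0$.

## 2 The jackknife for the OLS interpolator

### 2.1 Setting

Let $\mathcal I_1,\dots,\mathcal I_m$ partition the $n$ observations. Singletons give the leave-one-out configuration.

**Assumption 2.1.** We observe $y=X\beta+\varepsilon$, where $X\in\mathbb R^{n\times p}$ and $\beta\in\mathbb R^p$ are fixed and arbitrary. The subvectors $\varepsilon_{\mathcal I_j}$ are independent, with mean zero and finite second moments.

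Following Shen et al. (2023), we target the identified parameter $\beta^*=X^\dagger X\beta$, which equals $\beta$ under full column rank. For a contrast $c\in\mathbb R^p$, put
$$
\psi=c^\top\beta^*,\qquad \hat\psi=c^\top\hat\beta,\qquad w=(X^\dagger)^\top c .
$$
Then $\hat\psi-\psi=w^\top\varepsilon$. We denote its variance by $V$ and assume $V>0$.

Let $\hat\beta^{(\sim j)}$ be the minimum-norm OLS estimator computed without $\mathcal I_j$. The jackknife variance estimator is
$$
\hat V=\sum_{j=1}^m\big\{c^\top(\hat\beta-\hat\beta^{(\sim j)})\big\}^2 .
$$
For singletons this is the HC3 estimator (MacKinnon and White, 1985). It has the known shortcut
$$
c^\top(\hat\beta-\hat\beta^{(\sim i)})=w_i\tilde\varepsilon_i,\qquad \tilde\varepsilon=[\operatorname{diag}(G)]^{-1}Gy, \tag{1}
$$
where $\tilde\varepsilon_i=y_i-x_i^\top\hat\beta^{(\sim i)}$ and $G$ is as follows (Shen et al., 2023, Section 3.3 and Supplementary Material).

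- *Classical* ($n>p$): $G=I-XX^\dagger$, if $X$ has full column rank and all leverages are below one.
- *High-dimensional* ($n\le p$): $G=(XX^\top)^{-1}$, if $X$ has full row rank.

### 2.2 Leave-out arrays

Our upper bounds use only one structural property of these estimators.

**Definition 2.2.** Let $Z_1,\dots,Z_m$ be independent. A *leave-out array* is a pair $(\xi,f)$ of random vectors in $\mathbb R^m$ such that:

1. $\xi_j$ is a centered, square-integrable function of $Z_j$;
2. $f=\sum_jF_j$, where $F_j$ is a function of $Z_j$ whose $j$-th coordinate is nonrandom.

Thus $f$ is additive and $f_j$ does not depend on $Z_j$. No moments of $f$ are assumed. For any array, write
$$
S=\sum_j\xi_j,\quad \sigma_j^2=\mathbb E\xi_j^2,\quad v=\sum_j\sigma_j^2,\quad b=\max_j\sigma_j,\quad \gamma^2=\sum_j\mathbb E\xi_j^4 .
$$
Note that $b^4\le\sum_j\sigma_j^4\le\gamma^2$. Bounds involving $\gamma$ are trivial when $\gamma=\infty$.

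**Proposition 2.3.** *Under Assumption 2.1, let $\xi_j=w_{\mathcal I_j}^\top\varepsilon_{\mathcal I_j}/\sqrt V$. There is a leave-out array $(\xi,f)$ with $v=1$ such that*
$$
(\hat\psi-\psi)/\sqrt V=S,\qquad \hat V/V=\|\xi+f\|^2 .
$$

*Proof.* Take $Z_j=\varepsilon_{\mathcal I_j}$ and $f_j=c^\top(\hat\beta-\hat\beta^{(\sim j)})/\sqrt V-\xi_j$. This is an affine function of $\varepsilon$ in which $\varepsilon_{\mathcal I_j}$ does not appear. ∎

The same proof covers any estimator that is affine in $y$ and has affine leave-out versions, with its expectation as the target. Examples include ridge regression and the partially regularized interpolator.

For singletons and i.i.d. errors with kurtosis $\kappa$, we have $\gamma^2=\kappa\sum_iw_i^4/\|w\|^4$. Up to the kurtosis, $\gamma^{-2}$ is thus an effective sample size of the kind used by Carter, Schnepel and Steigerwald (2017).

## 3 Variance estimation

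Since $\mathbb E\xi_jf_j=0$ in the regression model, $\mathbb E\hat V\ge V$. For a statement in probability, we must rule out that $f$ often points against $\xi$.

**Theorem 3.1 (Near-orthogonality).** *Every leave-out array satisfies*
$$
\mathbb E\Big\langle \xi,\frac{f}{\|f\|}\Big\rangle^2\le 51\gamma+6b\sqrt v .
$$

The proof is in the Supplementary Material. To state its consequences, let $B=V\|f\|^2$. When (1) applies,
$$
B=\sum_iw_i^2\big\{x_i^\top(\hat\beta^{(\sim i)}-\beta)\big\}^2,
$$
which is a weighted leave-one-out prediction error.

**Corollary 3.2.** *Let Assumption 2.1 hold.*

*(a) For every $\delta\in(0,1)$, $\ \mathbb P\{\hat V\le(1-\delta)V\}\le(52\gamma+6b)/\delta$.*

*(b) Consider a sequence of problems such that $L(\tau):=\sum_j\mathbb E[\xi_j^2;|\xi_j|>\tau]\to0$ for each $\tau>0$. Then $\hat V/(V+B)\to1$ in probability.*

*Proof.* Let $Y=\langle\xi,f/\|f\|\rangle$. Then
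$$
\hat V/V=\|\xi\|^2+2Y\|f\|+\|f\|^2\ge\|\xi\|^2-Y^2 .
$$
Since $\mathbb E|\|\xi\|^2-1|\le\gamma$, part (a) follows from Markov's inequality.

For (b), let $\xi^\tau_j$ be the centered version of $\xi_j1\{|\xi_j|\le\tau\}$. The array $(\xi^\tau,f)$ has $\gamma\le2\tau$, $b\le\tau$ and $v\le1$. Also $\mathbb E\|\xi-\xi^\tau\|^2\le L(\tau)$. Hence $\mathbb EY^2\le216\tau+2L(\tau)$, and $Y\to0$ in probability. The Lindeberg condition also gives $\|\xi\|^2\to1$. Finally,
$$
\big|\hat V/(V+B)-1\big|\le\big|\|\xi\|^2-1\big|+|Y|. \qquad ∎
$$

Under the Lindeberg condition, then, the jackknife is ratio-consistent if and only if $B/V\to0$ in probability. This is benign overfitting in a weighted leave-one-out sense. When it fails, the interval becomes longer.

**Example 3.3 (Normalizing the residuals loses the guarantee).** Shen et al. (2023) estimate a common noise variance by
$$
\hat\sigma^2=\|\tilde\varepsilon\|^2\big/\big\|[\operatorname{diag}(G)]^{-1}G\big\|_F^2
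$$
and use the standard error $\hat\sigma\|w\|$. Take $X=I-(1-\delta)\mathbf 1\mathbf 1^\top/n$, $\beta=0$, standard normal errors and a unit contrast $c\perp\mathbf 1$. Then $w=c$, and $[\operatorname{diag}(G)]^{-1}G\to\mathbf 1\mathbf 1^\top$ as $\delta\downarrow0$. With $\zeta=\mathbf 1^\top\varepsilon/\sqrt n$, which is independent of $w^\top\varepsilon$,
$$
\hat\sigma^2\to\zeta^2,\qquad \hat V\to n\zeta^2 .
$$
Studentizing by $\hat\sigma$ gives a Cauchy limit. A nominal 90% interval then covers with probability about 65%, however large $n$ is.

The jackknife interval is conservative here for large $n$. Moreover, the limit of $\mathbb P(\hat V\le V/2)$ is asymptotic to $(\pi n)^{-1/2}$. Taking $|c_i|=n^{-1/2}$ shows that the rate in Corollary 3.2(a) cannot be improved for equal weights.

**Remark 3.4 (Additivity is needed).** Let $\varepsilon_i$ be independent random signs, and predict $\varepsilon_i$ by $\prod_{j\ne i}\varepsilon_j$. This is the familiar parity strategy from hat puzzles. Every leave-one-out residual has variance 2, yet all of them vanish together with probability $1/2$.

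## 4 Coverage

### 4.1 General errors

A direct use of Corollary 3.2(a) bounds the undercoverage only by order $n^{-1/4}$ for equal weights. Our main result gives the correct order.

**Theorem 4.1 (Coverage for every design).** *For each $t>0$ there is a constant $C_t$ such that every leave-out array with $v=1$ satisfies*
$$
\mathbb P\big(S>t\|\xi+f\|\big)\le\bar\Phi(t)+C_t\gamma .
$$
*In particular, under Assumption 2.1 and with $\bar\Phi(t)=\alpha/2$,*
$$
\mathbb P\big(|\hat\psi-\psi|\le t\hat V^{1/2}\big)\ge1-\alpha-2C_t\gamma .
$$

The second claim follows by applying the first to $(\xi,f)$ and $(-\xi,-f)$. The case $f=0$ is a self-normalized sum, for which Bentkus, Bloznelis and Götze (1996) proved a Berry–Esseen theorem. For general $f$ the studentized statistic need not be close to normal, so only an inequality in one direction is possible.

Hansen's Cauchy bound and Theorem 4.1 are complementary. His bound needs normality but remains informative when a few observations dominate. Ours approaches the nominal level whenever $\gamma$ is small.

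**Example 4.2 (Gaussian covariates).** Let the rows of $X$ be i.i.d. $\mathsf N(0,\Sigma)$ with $\Sigma\succ0$. Let the errors be i.i.d. with kurtosis $\kappa$ and independent of $X$, and use singletons. By rotation invariance, $w/\|w\|$ is uniform on the sphere, so $\mathbb E\gamma^2=3\kappa/(n+2)$. The coverage is therefore at least
$$
1-\alpha-2C_t\sqrt{3\kappa/n}
$$
for all $p$, $\Sigma$, $\beta$ and $c\neq0$. This includes $p=n$, where jackknife *prediction* intervals are known to undercover badly (Barber et al., 2021).

The interval can also cover $c^\top\beta$ itself. Let the covariates lie in $\ell_2$, with a fixed injective trace-class covariance $\Sigma$ and a fixed $\beta\in\ell_2$. Let $c$ be an eigenvector of $\Sigma$, and let $P_n$ project onto the span of $x_1,\dots,x_n$.

The vector $c$ is proportional to $\mathbb E[\langle x_1,c\rangle x_1]$, whose sample version lies in that span. Hence $\|(I-P_n)c\|=O_P(n^{-1/2})$. This holds for every eigenvector, so $\|(I-P_n)\beta\|=o_P(1)$, and
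$$
c^\top\beta-\psi=\langle(I-P_n)c,(I-P_n)\beta\rangle=o_P(n^{-1/2}).
$$
Also $X^\top w=P_nc$ gives $\|w\|^{-1}\le\|X\|_F/\|P_nc\|=O_P(\sqrt n)$. The bias is thus $o_P(\sqrt V)$, and Corollary 3.2(b) yields asymptotic coverage at least $1-\alpha$ for $c^\top\beta$. This holds for eigenvalues such as $k^{-2}$, under which overfitting is not benign (Bartlett et al., 2020).

### 4.2 The worst case under normal errors

Now use singletons and let $\varepsilon\sim\mathsf N(0,I_n)$; a common scale is immaterial. Fix a unit weight vector $w$. Then $b=\max_i|w_i|$, and we put
$$
\nu=\Big(\sum_iw_i^4\Big)^{1/2}=\gamma/\sqrt3 .
$$
Define the worst-case one-sided and two-sided undercoverage by
$$
\mathcal U_1(w,t)=\sup\mathbb P\big(\hat\psi-\psi>t\hat V^{1/2}\big)-\bar\Phi(t),\qquad
\mathcal U_2(w,t)=\sup\mathbb P\big(|\hat\psi-\psi|>t\hat V^{1/2}\big)-2\bar\Phi(t).
$$
Both suprema run over all $(p,X,\beta,c)$ with $(X^\dagger)^\top c=w$.

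**Theorem 4.3 (Sharp constant).** *As $\nu\to0$, the following hold uniformly for $t$ in compact subsets of $[1,\infty)$.*

*(a) One-sided:*
$$
\phi(t)\Big(\nu-\frac{b^2}{2t}\Big)-o(\nu)\ \le\ \mathcal U_1(w,t)\ \le\ \phi(t)\,\nu+o(\nu).
$$
*The lower bound is achieved by interpolating designs with $p=n$.*

*(b) Two-sided: $\ \mathcal U_2(w,t)\le o(\nu)$.*

Since $b^2\le\nu$, the leading terms in (a) differ by at most a factor of two. Thus $\gamma$ is the right order in the one-sided bound of Theorem 4.1 for every profile of weights.

If $b^2=o(\nu)$, as with equal weights, then $\mathcal U_1(w,t)\sim\phi(t)\nu$. In that case, for $\alpha<\bar\Phi(1)$, the smallest one-sided critical value that is valid for all designs is
$$
\bar\Phi^{-1}(\alpha)+\{1+o(1)\}\,\nu .
$$
The correction $\nu$ can be computed from $X$ and $c$. For equal weights it is $n^{-1/2}$, whereas the classical Student correction has order $n^{-1}$.

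The least favorable design makes $\hat V$ slightly too small when the standardized estimation error is near $t$. Part (b) holds because no design can do this at both $t$ and $-t$ without making the interval conservative overall.

## 5 Conclusion

For the jackknife interval, the geometry of the design plays two separate roles. It affects the guarantee of coverage only through the spread of the weights, measured by $\gamma$. It affects length also through the leave-out prediction error $B$, which is where benign overfitting enters. Example 3.3 shows that this robustness does not follow from conservativeness in expectation.

Some questions remain. Our constant $C_t$ is not optimized and grows quickly with $t$, and we do not know whether it can be taken absolute. We also have not determined the exact order of the two-sided undercoverage.

---

# Supplementary Material

Section A collects two tools. Sections B and C contain the proofs deferred from Sections 3 and 4.

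## A Resampling inequalities

Let $(Z_j')$ be an independent copy of $(Z_j)$. A superscript $(j)$ means that $Z_j$ is replaced by $Z'_j$, as in Efron and Stein (1981) and Chatterjee (2008). Put
$$
\delta_j=\xi_j-\xi_j^{(j)},\qquad d_j=\|f-f^{(j)}\|,\qquad \theta_j=\frac{f-f^{(j)}}{\|f-f^{(j)}\|},\qquad u=\frac f{\|f\|}.
$$
By additivity, $d_j$ and $\theta_j$ depend only on $(Z_j,Z_j')$. The $j$-th coordinate of $\theta_j$ is zero, and swapping $Z_j$ with $Z_j'$ reverses its sign.

The first lemma is an anti-concentration inequality in the tradition of Rogozin (1961) and Kleitman (1970), with a separate scale for each summand. Its proof adapts the standard bound on the influences of a linear threshold function (see Gotsman and Linial, 1994).

**Lemma A.1.** *Let $g_j\ge0$ and $\lambda_j>0$ be symmetric functions of $(Z_j,Z_j')$, and put*
$$
A_j=\frac{\lambda_jd_j}{(\lambda_j+\|f\|)(\lambda_j+\|f^{(j)}\|)} .
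$$
*Then $\sum_j\mathbb E[g_jA_j]\le4\big(\sum_j\mathbb Eg_j^2\big)^{1/2}$.*

*Proof.* Assume the right side is finite. Let $T_\lambda(x)=x/(\lambda+\|x\|)$. Direct expansion gives
$$
\langle T_\lambda(x)-T_\lambda(x'),x-x'\rangle=\frac{\lambda\|x-x'\|^2+(\|x\|+\|x'\|)(\|x\|\|x'\|-\langle x,x'\rangle)}{(\lambda+\|x\|)(\lambda+\|x'\|)} .
$$
The second term in the numerator is nonnegative. Hence $A_j\le\langle\theta_j,T_{\lambda_j}(f)-T_{\lambda_j}(f^{(j)})\rangle$. Swapping $Z_j$ with $Z_j'$ yields
$$
\sum_j\mathbb E[g_jA_j]\le2\,\mathbb E\Big\langle\sum_j\tau_jg_j\theta_j,\ u\Big\rangle,\qquad \tau_j=\frac{\|f\|}{\lambda_j+\|f\|}.
$$
Order the indices by increasing $\lambda_j$, and let $M_k$ be the partial sums of $g_j\theta_j$ in this order. The numbers $\tau_j\in[0,1]$ are then nonincreasing, so summation by parts gives $\|\sum_j\tau_jg_j\theta_j\|\le\max_k\|M_k\|$.

Given $(\lambda_j)$, the vectors $g_j\theta_j$ are independent and symmetric. Doob's inequality gives $\mathbb E\max_k\|M_k\|^2\le4\sum_j\mathbb Eg_j^2$, which completes the proof. ∎

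The second lemma is inequality (2.5) of Chen and Shao (2007, Theorem 2.1), followed by Cauchy–Schwarz.

**Lemma A.2.** *Let $\eta_j$ be centered functions of $Z_j$ with $\sum_j\mathbb E\eta_j^2=1$, and let $\Delta$ be a function of $(Z_1,\dots,Z_m)$. For every $z$,*
$$
\Big|\mathbb P\Big(\sum_j\eta_j+\Delta>z\Big)-\bar\Phi(z)\Big|\le6.1\sum_j\mathbb E\min(\eta_j^2,|\eta_j|^3)+(\mathbb E\Delta^2)^{1/2}+\Big\{\sum_j\mathbb E(\Delta-\Delta^{(j)})^2\Big\}^{1/2}.
$$

## B Deferred proof from Section 3

*Proof of Theorem 3.1.* Let $Y=\langle\xi,u\rangle$, so that $\mathbb EY^2\le v<\infty$. Since $\xi_j^{(j)}$ is centered and independent of $u_jY$,
$$
\mathbb EY^2=\sum_j\mathbb E[\delta_ju_jY]=\frac12\sum_j\mathbb EH_j,\qquad H_j=\delta_j\big(u_jY-u_j^{(j)}Y^{(j)}\big).
$$
Each $H_j$ is invariant under swapping $Z_j$ with $Z_j'$. Therefore
$$
\mathbb EY^2\le\sum_j\mathbb E\big[|H_j|;\ \|f\|\le\|f^{(j)}\|\big]. \tag{2}
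$$

If $f=0$, then $f^{(j)}_j=f_j=0$ and $H_j=0$. Otherwise, on the event in (2), put $\rho=\|f\|/\|f^{(j)}\|\in(0,1]$. From $f_j^{(j)}=f_j$ we have
$$
\langle\xi^{(j)},f^{(j)}\rangle=\langle\xi,f\rangle-d_j\langle\xi,\theta_j\rangle-\delta_jf_j .
$$
Substituting this into $u_jY=f_j\langle\xi,f\rangle/\|f\|^2$ and its resampled version gives
$$
H_j=(1-\rho^2)\,\delta_ju_jY+\frac{\rho\,d_j}{\|f^{(j)}\|}\,\delta_ju_j\langle\xi,\theta_j\rangle+\rho^2\delta_j^2u_j^2 .
$$

The middle coefficient is at most 2. To bound the first, use Lemma A.1 with $\lambda_j=d_j$, taking $\lambda_j=1$ if $d_j=0$. Then $A_j$ is increasing in $d_j$, and $d_j\ge\|f^{(j)}\|-\|f\|$. Hence $A_j\ge(1-\rho)^2/(2-\rho)$. Since $(2-\rho)(1+\rho)^2\le4$ on $[0,1]$, we obtain $1-\rho^2\le2\sqrt{A_j}$.

Insert these bounds into (2) and use Cauchy–Schwarz with $\sum_ju_j^2\le1$:
$$
\mathbb EY^2\le2(\mathbb EY^2)^{1/2}\Big(\sum_j\mathbb E\,\delta_j^2A_j\Big)^{1/2}+2\Big(\sum_j\mathbb E\,\delta_j^2\langle\xi,\theta_j\rangle^2\Big)^{1/2}+\Big(\sum_j\mathbb E\delta_j^4\Big)^{1/2}.
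$$
We have $\sum_j\mathbb E\delta_j^4\le8\gamma^2$. Lemma A.1 with $g_j=\delta_j^2$ therefore bounds the first sum by $4\sqrt8\,\gamma$.

The variable $\langle\xi,\theta_j\rangle$ does not involve $\xi_j$. Its second moment given $(Z_j,Z_j')$ is thus at most $b^2$, and the second sum is at most $2vb^2$.

Using $2xx'\le x^2/2+2x'^2$ on the first term, we conclude that
$$
\mathbb EY^2\le18\sqrt8\,\gamma+4\sqrt2\,b\sqrt v\le51\gamma+6b\sqrt v. \qquad ∎
$$

## C Deferred proofs from Section 4

### C.1 Proof of Theorem 4.1

The proof has four steps. Step 1 treats arrays with $\mathbb E\|f\|^2$ bounded. Step 2 shows that the bound is immediate when $f$ is usually large. In the remaining case, Step 3 shows that $f$ has bounded variance apart from a bounded expected number of jumps. Step 4 conditions on these jumps.

**Step 1. Bounded second moment.** We claim that if $v=1$ and $\mathbb E\|f\|^2\le K$, then for all $a\in\mathbb R$,
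$$
\mathbb P(S+a>t\|\xi+f\|)\le\bar\Phi(t-a)+C\gamma . \tag{3}
$$
In this step, constants depend only on $t$ and $K$.

For an index set $\mathcal J$, let $U_{\mathcal J}=\sum_{i\in\mathcal J}\xi_if_i$, and let $U=\langle\xi,f\rangle$. These variables are centered, and
$$
U_{\mathcal J}-U_{\mathcal J}^{(j)}=\delta_jf_j1\{j\in\mathcal J\}+\sum_{i\in\mathcal J\setminus\{j\}}\xi_i\,(f-f^{(j)})_i .
$$
Since $\sum_j\mathbb Ed_j^2=2\operatorname{tr}\operatorname{Cov}(f)\le2K$, independence and the Efron–Stein inequality give
$$
2\,\mathbb EU_{\mathcal J}^2\le\sum_j\mathbb E\big(U_{\mathcal J}-U^{(j)}_{\mathcal J}\big)^2\le8K\max_{i\in\mathcal J}\sigma_i^2 . \tag{4}
$$
In particular $\mathbb P(tU>1)\le C\gamma$, because $b^2\le\gamma$.

*Linearization.* Put $D=\|\xi\|^2-1$ and $z=t-a$. Since $\|\xi\|\le1+D/2$, the event in (3) implies
$$
t(1+D+U)=t\langle\xi,\xi+f\rangle<(1+D/2)(S+a).
$$
If also $tU\le1$, it follows that
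$$
S-tU+(t+1)|D|>z. \tag{5}
$$
Indeed, (5) is immediate when $S>z+1$. Otherwise $0<S+a\le t+1$, and (5) follows from the preceding display.

Let $\mathcal L=\{i:\sigma_i>2\gamma\}$ and $S_{\mathcal L}=\sum_{i\in\mathcal L}\xi_i$. From $\sum_i\sigma_i^4\le\gamma^2$ we get $v_0:=\sum_{j\notin\mathcal L}\sigma_j^2\ge3/4$. Write (5) as $T+\Delta>z$, where
$$
T=S-tU_{\mathcal L},\qquad \Delta=(t+1)|D|-tU_{\mathcal L^c}.
$$
We have $\mathbb ED^2\le\gamma^2$ and $\sum_j\mathbb E(D-D^{(j)})^2\le2\gamma^2$. Together with (4), this gives
$$
\mathbb E\Delta^2+\sum_j\mathbb E(\Delta-\Delta^{(j)})^2\le C\gamma^2. \tag{6}
$$

*Conditioning on the large coordinates.* Let $\mathcal F=\sigma(Z_i:i\in\mathcal L)$. Then
$$
T=\mu+\sum_{j\notin\mathcal L}(\xi_j-\zeta_j),\qquad \mu=S_{\mathcal L}-t\,\mathbb E[U_{\mathcal L}\mid\mathcal F],\qquad \zeta_j=t\sum_{i\in\mathcal L}\xi_i(F_j-\mathbb EF_j)_i .
$$
Given $\mathcal F$, the summands are independent and centered. Their total conditional variance is
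$$
\tau^2=v_0-2t\sum_{i\in\mathcal L}\xi_ih_i+\Lambda,\qquad h=\mathbb E[(S-S_{\mathcal L})f],\qquad \Lambda=\sum_{j\notin\mathcal L}\mathbb E[\zeta_j^2\mid\mathcal F].
$$
Here $\|h\|^2\le K$ and $\mathbb E\Lambda\le t^2b^2K\le C\gamma$. Thus $\mathbb P(\Lambda>1/9)\le C\gamma$. On the complementary event, $\tau\ge\sqrt{v_0}-\sqrt\Lambda\ge1/2$.

On that event, apply Lemma A.2 conditionally to $\eta_j=(\xi_j-\zeta_j)/\tau$ and $\Delta/\tau$. We have $\min(\eta_j^2,|\eta_j|^3)\le64(|\xi_j|^3+\zeta_j^2)$ and $\sum_j\mathbb E|\xi_j|^3\le\gamma$. Taking expectations and using (6),
$$
\mathbb P(T+\Delta>z)\le\mathbb EH(\mu,\tau^2)+C\gamma .
$$
Here $H(x,s)=\chi(s)\bar\Phi\{(z-x)/\sqrt s\}$, where $\chi$ is a fixed smooth function with values in $[0,1]$, equal to 0 for $s\le1/8$ and to 1 for $s\ge1/4$. The first and second derivatives of $H$ are bounded on $\mathbb R^2$, uniformly in $z$.

*Averaging over the large coordinates.* Removing $\Lambda$ from $\tau^2$ changes $\mathbb EH$ by at most $C\gamma$. Now expand $H$ at $(S_{\mathcal L},v_0)$. Both remaining increments have second moment at most $Cb^2\le C\gamma$. Writing $H_1,H_2$ for the partial derivatives,
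$$
\mathbb EH(\mu,\tau^2)\le\mathbb EH(S_{\mathcal L},v_0)-t\sum_{i\in\mathcal L}\mathbb E\big[\xi_i\{f_iH_1(S_{\mathcal L},v_0)+2h_iH_2(S_{\mathcal L},v_0)\}\big]+C\gamma .
$$
The $i$-th expectation would vanish if $S_{\mathcal L}$ were replaced by $S_{\mathcal L}-\xi_i$, because $f_i$ does not depend on $Z_i$. Its absolute value is therefore at most $C\sigma_i^2(\mathbb E|f_i|+|h_i|)$. By Cauchy–Schwarz, these bounds sum to at most $C\gamma$.

Finally, $\mathbb EH(S_{\mathcal L},v_0)$ is the probability that $S_{\mathcal L}$ plus an independent $\mathsf N(0,v_0)$ variable exceeds $z$. Split the normal variable into arbitrarily small independent pieces. The Berry–Esseen theorem then bounds this probability by $\bar\Phi(z)+C\gamma$. This proves (3).

**Step 2. Large $f$, and removal of the condition on $\mathbb Ef$.** Put $q=\bar\Phi(t+1)$ and $\lambda=(4+6/t)/q$. Consider any array with $v\le2$, and let $|a|\le1$. The event $S+a>t\|\xi+f\|$ implies
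$$
\|f\|\le\|\xi\|+(|S|+1)/t .
$$
The right side has mean at most $2+3/t$. By Markov's inequality,
$$
\mathbb P(\|f\|\le\lambda)\le q/2\quad\Longrightarrow\quad\mathbb P(S+a>t\|\xi+f\|)\le q\le\bar\Phi(t-a). \tag{7}
$$

We deduce that if $v\le2$, $|a|\le1$ and $\operatorname{tr}\operatorname{Cov}(f)\le K$, then
$$
\mathbb P(S+a>t\|\xi+f\|)\le\bar\Phi(t-a)+C_{t,K}\big(\gamma+|v-1|\big). \tag{8}
$$
By (7) we may assume $\mathbb P(\|f\|\le\lambda)>q/2$. Chebyshev's inequality then gives $\|\mathbb Ef\|\le\lambda+\sqrt{2K/q}$, so $\mathbb E\|f\|^2$ is bounded in terms of $t$ and $K$. If $v<1/2$, (8) is trivial. Otherwise it follows from (3) after dividing $\xi$, $f$ and $a$ by $\sqrt v$.

**Step 3. Anti-concentration.** Now take an arbitrary array with $v=1$. From here on, constants depend only on $t$. By (7), we may assume $\mathbb P(\|f\|\le\lambda)>q/2$. Put
$$
g_j=\min(d_j,1),\qquad W_j=\mathbb Eg_j^2,\qquad W=\sum_jW_j,\qquad \Gamma=\sum_jg_j^2 .
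$$
Apply Lemma A.1 with $\lambda_j=\lambda\ge1$. On $\{\|f\|\le\lambda\}$,
$$
A_j\ge\frac{d_j}{2(2\lambda+d_j)}\ge\frac{g_j}{6\lambda}.
$$
The variables $g_j^2\in[0,1]$ are independent, so $\operatorname{Var}\Gamma\le W$. Therefore
$$
W\,\mathbb P(\|f\|\le\lambda)-\sqrt W\le\mathbb E[\Gamma;\|f\|\le\lambda]\le24\lambda\sqrt W .
$$
It follows that $W\le(50\lambda/q)^2$.

**Step 4. Conditioning on the jumps.** By Fubini's theorem, there are nonrandom vectors $\bar F_j$ with $\mathbb E\min(\|F_j-\bar F_j\|^2,1)\le W_j$. Let $\mathcal E_j=\{\|F_j-\bar F_j\|>1\}$ if $W_j\le1/2$, and let $\mathcal E_j$ be the whole space otherwise. Then $\mathbb P(\mathcal E_j)\le2W_j$. Moreover, $\mathcal E_j^c$ is either empty or has probability at least $1/2$.

Let $\mathcal G$ record which of the events $\mathcal E_j$ occur, together with the value of $Z_j$ for those that do. Given $\mathcal G$, the $Z_j$ remain independent. Each is either constant or distributed as $Z_j$ conditioned on $\mathcal E_j^c$.

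Put $\bar\xi=\mathbb E[\xi\mid\mathcal G]$ and $a=\sum_j\bar\xi_j$. Given $\mathcal G$, the pair $(\xi-\bar\xi,f+\bar\xi)$ is a leave-out array. Conditioning on $\mathcal E_j^c$ at most doubles nonnegative expectations, so the parameters of this array satisfy
$$
v_{\mathcal G}\le2,\qquad \gamma_{\mathcal G}^2\le32\gamma^2,\qquad \operatorname{tr}\operatorname{Cov}(f\mid\mathcal G)\le2W .
$$
By (8),
$$
\mathbb P\big(S>t\|\xi+f\|\ \big|\ \mathcal G\big)\le\bar\Phi(t-a)+C(\gamma+|v_{\mathcal G}-1|)+1\{|a|>1\}. \tag{9}
$$

It remains to average (9). The $\bar\xi_j$ are independent and centered. They equal $\xi_j$ on $\mathcal E_j$ and $-\mathbb E[\xi_j;\mathcal E_j]/\mathbb P(\mathcal E_j^c)$ on $\mathcal E_j^c$. Two applications of Cauchy–Schwarz give
$$
\mathbb Ea^2=\mathbb E\|\bar\xi\|^2\le2\sum_j\mathbb E[\xi_j^2;\mathcal E_j]\le2\gamma\sqrt{2W}\le C\gamma .
$$
Since $v_{\mathcal G}=\mathbb E[\|\xi\|^2\mid\mathcal G]-\|\bar\xi\|^2$, we also have $\mathbb E|v_{\mathcal G}-1|\le C\gamma$. Finally, $\bar\Phi(t-a)\le\bar\Phi(t)+\phi(t)a+a^2$ and $\mathbb Ea=0$. Taking expectations in (9) completes the proof. ∎

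### C.2 Proof of Theorem 4.3

We work along sequences with $\nu\to0$, and allow $t$ to vary in a compact subset of $[1,\infty)$. The array of Proposition 2.3 is now jointly Gaussian. Put
$$
\mathcal A=\{S>t\|\xi+f\|\},\qquad s=S-t,\qquad \omega=\operatorname{Cov}(\xi,S)=(w_i^2)_{i\le n},\qquad h=\operatorname{Cov}(f,S).
$$
Then $\|\omega\|=\nu$. The pair $\xi^\circ=\xi-s\omega$, $f^\circ=f-sh$ is independent of $s$.

The vector $\xi^\circ$ has mean $t\omega$ and covariance $\operatorname{diag}(\omega)-\omega\omega^\top\preceq\operatorname{diag}(\omega)\preceq\nu I$. Recall that the squared norm of a $\mathsf N(\mu,Q)$ vector has variance $2\operatorname{tr}Q^2+4\mu^\top Q\mu$. Hence, for any numbers $k_i\in[0,1]$,
$$
\mathbb E\,\xi^\circ\xi^{\circ\top}\preceq C\nu I,\qquad \mathbb E(\xi_i^\circ)^2=\omega_i+(t^2-1)\omega_i^2,\qquad \operatorname{Var}\sum_i(1-k_i)^2(\xi_i^\circ)^2=O(\nu^2). \tag{10}
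$$

**Step 1. Designs that are not strictly conservative.** We show that
$$
\mathbb P(\mathcal A)\ge\bar\Phi(t)-o(1)\quad\Longrightarrow\quad\|h\|\le1/t+o(1)\ \text{ and }\ \mathbb E\|f^\circ\|^2\to0. \tag{11}
$$
By Corollary 3.2(b), there is a nonrandom sequence $\epsilon\downarrow0$ such that the event
$$
\mathcal A'=\big\{S>(1-\epsilon)\,t\,(1+\|f\|^2)^{1/2}\big\}
$$
has probability at least $\bar\Phi(t)-o(1)$. Both $\mathcal A'$ and $\{s>0\}$ lie in $\{S>(1-\epsilon)t\}$, which has probability $\bar\Phi(t)+o(1)$. Hence $\mathbb P(\{s>0\}\setminus\mathcal A')\to0$.

Fix a bounded open interval $J\subset(0,\infty)$. Then $\mathbb P(\mathcal A'\mid s\in J)\to1$. Since $s$ and $f^\circ$ are independent, there are nonrandom points $s_J\in J$ such that, with probability tending to one,
$$
1+\|f^\circ+s_Jh\|^2\le(1+s_J/t)^2+o(1). \tag{12}
$$
Use (12) with $J=(0,\delta)$ and $J'=(1/\delta,2/\delta)$. The triangle inequality gives
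$$
(s_{J'}-s_J)\|h\|\le2+(s_J+s_{J'})/t+o(1).
$$
Since $\delta$ is arbitrarily small, $\|h\|\le1/t+o(1)$. Using (12) again with $J=(0,\delta)$ shows that $\|f^\circ\|\to0$ in probability. Gaussian vectors satisfy $\mathbb E\|f^\circ\|^4\le3(\mathbb E\|f^\circ\|^2)^2$, so the Paley–Zygmund inequality gives $\mathbb E\|f^\circ\|^2\to0$.

**Step 2. Upper bounds.** Assume the hypothesis of (11), and put $U^\circ=\langle\xi^\circ,f^\circ\rangle$ and $D^\circ=\|\xi^\circ\|^2-1$. Expand the identity $\mathbb E\langle\xi,f\rangle=0$, using $\mathbb Es=-t$ and $\mathbb Es^2=1+t^2$. This gives
$$
\mathbb EU^\circ=t\langle\omega,\mathbb Ef^\circ\rangle-\langle\omega,h\rangle=-\langle\omega,h\rangle+o(\nu).
$$
The Gaussian Poincaré inequality, (10) and (11) give
$$
\operatorname{Var}U^\circ\le2\,\mathbb E\big[f^{\circ\top}\operatorname{Cov}(\xi^\circ)f^\circ\big]+2\,\mathbb E\big[\xi^{\circ\top}\operatorname{Cov}(f^\circ)\xi^\circ\big]\le C\nu\,\mathbb E\|f^\circ\|^2=o(\nu).
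$$
By (10), both $\mathbb ED^\circ$ and $\mathbb E(D^\circ)^2$ are $O(\nu^2)$.

On $\mathcal A$ we have $t\langle\xi^\circ,\xi+f\rangle<(1+D^\circ/2)(t+s)$. This rearranges to
$$
s(1+R)>N,\qquad N=t(U^\circ+D^\circ/2),\qquad R=D^\circ/2-t\langle\xi^\circ,\omega+h\rangle .
$$
The pair $(N,R)$ is independent of $s$, with $\mathbb EN^2=o(\nu)$ and $\mathbb ER^2=O(\nu)$. Also $\mathbb P(|R|>1/2)=O(\nu^2)$, by the second moment of $D^\circ$ and the fourth moment of the Gaussian term. With $\bar R=R\,1\{|R|\le1/2\}$, Taylor's theorem yields
$$
\mathbb P(\mathcal A)\le\mathbb E\bar\Phi\Big(t+\frac N{1+\bar R}\Big)+O(\nu^2)\le\bar\Phi(t)-\phi(t)\,\mathbb EN+C\big(\mathbb E|NR|+\mathbb EN^2+\nu^2\big).
$$
The last term is $o(\nu)$. Therefore
$$
\mathbb P(\mathcal A)\le\bar\Phi(t)+t\phi(t)\|h\|\,\nu+o(\nu). \tag{13}
$$
Problems with $\mathbb P(\mathcal A)<\bar\Phi(t)$ satisfy the upper bound in (a) trivially. For all others it follows from (11) and (13).

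For (b), it suffices to consider sequences whose two-sided noncoverage is at least $2\bar\Phi(t)$. By Theorem 4.1, each side then has probability at least $\bar\Phi(t)-o(1)$. Applying (11) to $(\xi,f)$ and to $(-\xi,-f)$ shows that both $f-(S-t)h$ and $f-(S+t)h$ tend to zero in mean square. Thus $\|h\|\to0$, and (13) applied to each side proves (b).

**Step 3. A least favorable design.** Fix $\delta\in(0,1)$. Put $\ell=(1-\delta)/t$ and $k_i=\ell w_i^2/\nu$, so that $0\le k_i\le\ell<1$ and $\|k\|=\ell$. The matrix
$$
G=I-\operatorname{diag}(k)+(\ell/\nu)\,ww^\top
$$
is positive definite with unit diagonal. Take $X=G^{-1/2}$ and $c=Xw$, and choose $\beta$ so that $GX\beta=-(t\ell/\nu)w$. Then $(X^\dagger)^\top c=w$, and (1) gives
$$
(\xi+f)_i=w_i(Gy)_i=(1-k_i)\xi_i+k_is .
$$
Thus $\xi+f=r+sd$, where $r_i=(1-k_i)\xi_i^\circ$ and $d_i=(1-k_i)\omega_i+k_i$. The vector $r$ is independent of $s$, and $t\|d\|\le1-\delta/2$ for small $\nu$.

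The function $x\mapsto t+x-t\|r+xd\|$ therefore increases with slope at least $\delta/2$. Let $s^*$ be its root. Then
$$
\mathcal A=\{s>s^*\},\qquad |s^*|\le(2t/\delta)\,\big|\|r\|^2-1\big| .
$$
By (10),
$$
\mathbb E\|r\|^2=1-2\ell\nu+\sum_ik_i^2\omega_i+O(\nu^2),\qquad \operatorname{Var}\|r\|^2=O(\nu^2),\qquad \mathbb E\langle r,d\rangle^2=O(\nu).
$$
Since $\sum_ik_i^2\omega_i\le\ell^2b^2\le\nu$, it follows that $\mathbb E(s^*)^2=O(\nu^2)$. Moreover,
$$
s^*=t\big(\|r+s^*d\|-1\big)\le\frac t2\big(\|r+s^*d\|^2-1\big).
$$
Expanding the square and taking expectations gives $\mathbb Es^*\le-t\ell\nu+t\ell^2b^2/2+O(\nu^{3/2})$. Hence
$$
\mathbb P(\mathcal A)=\mathbb E\bar\Phi(t+s^*)\ge\bar\Phi(t)+\phi(t)\Big\{(1-\delta)\nu-\frac{b^2}{2t}\Big\}-O(\nu^{3/2}).
$$
Since $\delta$ is arbitrary, the lower bound in (a) follows. ∎
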